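# A sharp trade-off between splitting iterations and splitting preconditioners for complex symmetric linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Cui, Huang and Xie observed that their DDSS method for $(W+\mathrm iT)x=b$ outperforms the DSS method as an iteration but is inferior to it as a preconditioner. We prove that the two uses conflict in the whole class of complex-linear stationary methods that keep one vector between sweeps and perform $k\ge2$ exact solves with real positive definite combinations of $W$ and $T$. All rates are asymptotic worst-case rates over an interval containing the spectrum of $T^{-1}W$. For a fixed $k$ and a fixed interval, giving up a fraction $\delta\le1/2$ of the best rate of unrestarted GMRES increases the reciprocal of the best spectral radius by an amount of exact order $\delta/\log(1/\delta)$. For $k=2$ we find the leading constant as $\delta\to0$. On $[-M,M]$ with $M\ge1$, the fastest such iteration needs order $\min\{M^2,M\delta^{-1}\log(1/\delta)\}$ sweeps per digit. We also determine the optimal DDSS preconditioner on positive intervals whose endpoints have product at least one.

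*Keywords:* DDSS iteration method; complex symmetric matrix; GMRES; lower bound; Green function

*MSC 2020:* 65F10, 65F08, 30C85

## 1. Introduction

We study the linear equations

$$Ax=b,\qquad A=W+\mathrm iT\in\mathbb C^{n\times n},\tag{1.1}$$

where $W$ is real symmetric and $T$ is real symmetric positive definite (SPD). Unless stated otherwise, $W$ may be indefinite, as it is in damped wave problems.

Many methods for (1.1) solve only systems whose matrices are real SPD combinations of $W$ and $T$. Examples are PMHSS with $V=W$ or $V=T$ [2], CRI [14], DSS [15] and TTSCSP [13]. For semidefinite $W$, Li, Cui, Huang and Xie added a second parameter to DSS.

**The DDSS iteration method** [11]**:** With $\alpha>0$, $\omega\ge0$ and $H_\omega=W+\omega T$, put $\widehat b^{(j)}=\mathrm i\omega Wx^{(j)}+(1-\mathrm i\omega)b$ and solve

$$\begin{cases}(\alpha H_\omega+T)x^{(j+1/2)}=\mathrm i(H_\omega-\alpha T)x^{(j)}+(\alpha-\mathrm i)\widehat b^{(j)},\\ (\alpha T+H_\omega)x^{(j+1)}=\mathrm i(\alpha H_\omega-T)x^{(j+1/2)}+(1-\mathrm i\alpha)\widehat b^{(j)}.\end{cases}$$

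The choice $\omega=0$ gives DSS. On the finest grid of the first test problem in [11], DDSS takes 18 sweeps and DSS takes 33. As GMRES preconditioners they change places, with 12 steps against 9. This reversal raises the question whether a better splitting could be optimal in both roles.

We show that none can, and we determine how much of one rate must be paid for the other. The spectral interval determines a number $\varepsilon>0$ such that the best GMRES rate with $k$ solves per step is $k\varepsilon$. Let $\varrho_k(\varepsilon,\delta)$ be the best spectral radius among splittings whose GMRES rate is at least $(1-\delta)k\varepsilon$. For fixed $k\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$ we prove

$$\frac1{\varrho_k(\varepsilon,\delta)}-1\asymp\varepsilon\Big(\varepsilon+\frac{\delta}{\log(1/\delta)}\Big).\tag{1.2}$$

For double-step methods we prove, as $\delta\to0$ and uniformly for bounded $\varepsilon$,

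$$\frac1{\varrho_2(\varepsilon,\delta)}=\cosh2\varepsilon+(4\pi+o(1))\,\varepsilon\cosh\varepsilon\,\frac{\delta}{\log(1/\delta)}.\tag{1.3}$$

The closest earlier work optimizes one rate at a time. Freund and Ruscheweyh [7] solved the complex Chebyshev problem that describes the fastest polynomial iteration. Freund [6] studied optimal polynomial preconditioners that preserve the shifted Hermitian form. The optimal double-step preconditioner below is closely related to that of Axelsson and Kucherov [1]. The bound $k\varepsilon$ is a case of the Bernstein–Walsh inequality, and we claim no novelty for it. The recent lower bounds [3], [4] count matrix-vector products and do not compare two uses of one splitting. We know of no earlier bound of the form (1.2) or (1.3), even for polynomials. The main new step is a sharp stability estimate: a nearly optimal preconditioner has a nearly collinear spectrum.

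Section 2 defines the class of methods and the two rates. Section 3 proves the lower bounds and constructs methods attaining them. Section 4 treats an indefinite example and the DDSS method, and Section 5 concludes.

We write $\mathrm{sp}$ for the spectrum, $\kappa$ for the spectral condition number, and $\mathcal T_k$ for the Chebyshev polynomial. We put $E=[-1,1]$ and $L(\delta)=\delta/\log(1/\delta)$, with $L(0)=0$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

## 2. The $k$-step splitting iteration method

Fix $\mu_-<\mu_+$ and consider all systems (1.1), of all orders, with $\mathrm{sp}(T^{-1}W)\subset[\mu_-,\mu_+]$.

**The $k$-step splitting iteration method:** Let $x_0$ be the current iterate. Solve

$$(a_jW+\beta_jT)x_j=\sum_{l<j}(a_{jl}W+\beta_{jl}T)x_l+c_jb,\qquad j=1,\dots,k,\tag{2.1}$$

and take a fixed linear combination of $x_0,\dots,x_k$ as the next iterate. Here $a_j,\beta_j$ are real, and $a_j\mu+\beta_j>0$ on $[\mu_-,\mu_+]$. All other coefficients are complex. They may depend on the interval, and the exact solution must be a fixed point for every system considered.

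The sum in (2.1) allows lagged terms such as the one in the second DDSS half-step. Methods with memory between sweeps are outside this class. So are methods that treat $\operatorname{Re}x$ and $\operatorname{Im}x$ differently, such as PGSOR [9].

Diagonalizing $T^{-1}W$ and using induction on $j$ shows that a sweep has the form $x\mapsto x+R(b-Ax)$, where

$$RA=\varphi(T^{-1}W),\qquad \varphi(\mu)=\frac{(\mu+\mathrm i)p(\mu)}{\prod_{j=1}^k(a_j\mu+\beta_j)},\qquad \deg p\le k-1.$$

Conversely, every such $\varphi$ is realized by factoring $p$ into linear factors. We call $\varphi$ the *symbol* and exclude $\varphi\equiv0$.

Put $K=\varphi([\mu_-,\mu_+])$. The worst-case spectral radius of the iteration is

$$\varrho(\varphi)=\max_{w\in K}|1-w|.$$

Next fix $\kappa_0\ge1$. Let $e_j$ be the supremum of the relative residual after $j$ steps of unrestarted GMRES, preconditioned by $R$, over the systems with $\kappa(T)\le\kappa_0$. Then

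$$M_j\le e_j\le\sqrt{\kappa_0}\,M_j,\qquad M_j=\min_{\deg p\le j,\ p(0)=1}\ \max_K|p|.$$

The upper bound follows by diagonalization. For the lower bound, take $T=I$ and diagonal matrices $W$ whose spectra fill the interval, and use the equality of worst-case and ideal GMRES for normal matrices [8], [10]. By [5], the *GMRES rate* is therefore

$$\gamma(\varphi):=-\lim_{j\to\infty}j^{-1}\log e_j=g_K(0).$$

Here $g_K$ is the Green function of the unbounded component of $\mathbb C\setminus K$ with pole at infinity, extended by zero.

To normalize the interval, let

$$\Theta=\arctan\mu_+-\arctan\mu_-,\qquad y=\sinh\varepsilon=\cot(\Theta/2).$$

The real Möbius map $z=y\tan(\arctan\mu-\arctan\mu_--\Theta/2)$ sends $[\mu_-,\mu_+]$ to $E$ and $-\mathrm i$ to $z_0=-\mathrm iy$. In this variable the symbols are exactly the nonzero functions

$$\varphi=\frac PD,\qquad \deg P\le k,\quad P(z_0)=0,\quad D(z)=\prod_{j=1}^k(1-v_jz),\quad -1<v_j<1.$$

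The object of study is

$$\varrho_k(\varepsilon,\delta)=\inf\{\varrho(\varphi):\ \gamma(\varphi)\ge(1-\delta)k\varepsilon\}.$$

## 3. Convergence property

We use the following facts from [12]. For a nondegenerate continuum $K$, the equilibrium measure $\nu_K$ uniquely maximizes $\iint\log|w-w'|$ among probability measures on $K$. The maximum is $\log\operatorname{cap}K$, and $\operatorname{cap}K\ge\frac14\operatorname{diam}K$. The function

$$g_K(w)=\int\log|w-w'|\,d\nu_K(w')-\log\operatorname{cap}K$$

vanishes on $K$ and decreases when $K$ grows. For a nonconstant polynomial $P$, one has $g_K\circ P=(\deg P)\,g_{P^{-1}(K)}$.

Write $z=\cosh(\tau+\mathrm i\theta)$ with $\tau=\tau(z)=g_E(z)\ge0$. Then

$$2\cosh\tau=|z-1|+|z+1|,\quad \operatorname{Im}z=\sinh\tau\sin\theta,\quad |1-z^2|=\sinh^2\tau+\sin^2\theta.$$

The Green function of the complement of $E$ is

$$g(z,z')=\operatorname{artanh}\frac{\sinh\tau\sinh\tau'}{\cosh\tau\cosh\tau'-\cos(\theta-\theta')}.\tag{3.1}$$

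Since $z_0=\cosh(\varepsilon-\mathrm i\pi/2)$ and $\operatorname{artanh}$ is convex on $[0,1)$, it follows that

$$g(z_0,z)\le\min\{\varepsilon\tanh\tau,\ \tau\tanh\varepsilon\}\quad\text{if }\operatorname{Im}z\ge0,\tag{3.2}$$

$$\frac{g(z_0,z)}{\tanh\varepsilon}\ge\frac{\sinh\tau}{\cosh\tau+|\sin\theta|}\ge\max\{\tfrac12\tanh\tau,\ \tanh\tau-|\operatorname{Im}z|\}\quad\text{for all }z.\tag{3.3}$$

Let $m_z$ be the harmonic measure of $E$ seen from $z$. Roots and poles are counted on the Riemann sphere, with multiplicity.

**Lemma 3.1.** *Let $F$ be a nonconstant rational function with poles $p_1,\dots,p_m\notin E$. Let $K\supset F(E)$ be a continuum, and let $\nu^*$ be the integral, with respect to $d\nu_K(w)$, of the counting measure of $F^{-1}(w)$. Then*

$$g_K(F(z))=\sum_jg(z,p_j)-\int g(z,z')\,d\nu^*(z'),\tag{3.4}$$

$$\int_E\ \sum_{F(z')=F(t)}g(p_1,z')\,dm_{p_1}(t)\le\int g(p_1,z')\,d\nu^*(z').\tag{3.5}$$

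*Proof.* The Poisson–Jensen formula reads

$$\log|F(z)-w|=\sum_jg(z,p_j)-\sum_{F(z')=w}g(z,z')+\int_E\log|F(t)-w|\,dm_z(t).$$

Integration against $\nu_K$ gives (3.4). Letting $z\to p_1$ instead gives

$$\sum_{F(z')=w}g(p_1,z')=\int_E\log|F(t)-w|\,dm_{p_1}(t)+\ell,$$

where $\ell$ does not depend on $w$. The integral of the right side against $\nu_K$ is $\log\operatorname{cap}K+\ell$. Its integral against the image of $m_{p_1}$ under $F$ is at most this number. This is (3.5). □

By (3.2) and (3.4), every $F$ of degree at most $k$ with real or infinite poles and $F(E)\subset E$ satisfies

$$\tau(F(z_0))\le k\varepsilon.\tag{3.6}$$

For a symbol $\varphi$, choose an affine image $F=c_0+c_1\varphi$ such that $K=F(E)$ has diameter $2$ and contains $\pm1$. Write $F=F_1+\mathrm iF_2$, where $DF_1$ and $DF_2$ are real polynomials. Then $F_1(E)=E$. Put

$$h=\max_E|F_2|,\qquad \Delta=(k\varepsilon-\gamma(\varphi))\coth\varepsilon,\qquad S(t)=\sum_{F(z)=F(t)}\tau(z).$$

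Since $\gamma(\varphi)=g_K(F(z_0))$ and $\varepsilon\coth\varepsilon\ge1$, relations (3.2) and (3.4) give

$$\Delta\ge k-m+\sum_{j=1}^m(1-\tanh\tau(p_j))+\coth\varepsilon\int g(z_0,z)\,d\nu^*(z)\ge0.\tag{3.7}$$

In Lemmas 3.2–3.5, $k\ge2$ is fixed and $\varphi$ runs through a sequence of symbols with $\Delta\to0$. The number $\varepsilon$ may vary along the sequence. All assertions concern sufficiently late terms. The positive constants $c,C$ depend only on $k$ unless stated otherwise.

**Lemma 3.2.** *The degree of $F$ is $k$, all $v_j\to0$, and, after a choice of sign, $F\to\mathcal T_k$ locally uniformly. Moreover,*

$$\frac1\pi\int_0^\pi S(\cos\theta)\,d\theta\le(1+o(1))\min\Big\{2\Delta,\ \Delta+\int|\operatorname{Im}z|\,d\nu^*\Big\}.\tag{3.8}$$

*Proof.* By (3.7) and (3.3), $m=k$, the poles tend to infinity, and $\int\tanh\tau\,d\nu^*\to0$. The polynomials $DF$ are bounded on $E$. Pass to a subsequence along which $F$ tends to a polynomial $P$ and $\nu_K$ tends weakly to $\nu$. Then $P(E)$ has diameter $2$, contains $\pm1$ and carries $\nu$. Upper semicontinuity gives $\iint\log|w-w'|\,d\nu\,d\nu\ge\log\frac12$.

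Roots depend continuously on coefficients. Hence, for every $w\in\operatorname{supp}\nu$, the polynomial $P-w$ has degree $k$ and all its roots lie in $E$. In particular it is a multiple of a real polynomial. Thus $P(E)$ is a segment, which must be $E$.

The energy bound now forces $\nu=\nu_E$, so $P^{-1}(E)=E$. Therefore $\tau\circ P=k\tau$, and the leading coefficient of $P$ has modulus $2^{k-1}$. Chebyshev's extremal theorem gives $P=\pm\mathcal T_k$.

Consequently $\tau\to0$ uniformly on $F^{-1}(K)$. On this set (3.1) gives $g(p_1,z)=(1+o(1))\tau(z)$. Also $dm_{p_1}=(1+o(1))\,dt/(\pi\sqrt{1-t^2})$. Now (3.5), (3.3) and (3.7) imply (3.8). □

Applied to a constant sequence, the lemma shows that $\Delta=0$ forces $F=\pm\mathcal T_k$. The next lemma makes this quantitative.

**Lemma 3.3.** *We have $h\le CL(\Delta)$. If $k=2$, then also $|F(1)-F(-1)|\le C\Delta$.*

*Proof.* Put $u=F\circ\cos$, $u_1=F_1\circ\cos$ and $u_2=F_2\circ\cos$. On the strip $|\operatorname{Im}\theta|\le1$ we have $u_1\to\cos k\theta$ and $|u_2|+|u_2'|\le Ch$. The critical points of $u_1$ in $[0,\pi]$ are $\theta_j=j\pi/k+o(1)$, $0\le j\le k$, with $\theta_0=0$ and $\theta_k=\pi$. Since $\pm1\in K$, each parity class contains an index $j$ with $u(\theta_j)=(-1)^j$. Let

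$$\eta=h+\max_l\big(1-(-1)^lu_1(\theta_l)\big)=o(1).$$

We may assume $\eta>0$.

Given $l$, take such an index $j$ of the same parity. Fix a small $a>0$ depending only on $k$. For real $\theta$ with $|\theta-\theta_j|\le a$, Rouché's theorem provides $\theta'$ with $|\theta'-\theta_l|<2a$ and $u(\theta')=u(\theta)$. The critical points are nondegenerate, so

$$c|\theta'-\theta_l|^2\le|u_1(\theta')-u_1(\theta_l)|\le C(|\theta-\theta_j|^2+\eta).$$

Hence $|u'|\le C(|\theta-\theta_j|+\sqrt\eta)$ on the segment from $\operatorname{Re}\theta'$ to $\theta'$. Since $\tau(\cos\theta')=|\operatorname{Im}\theta'|$, we obtain

$$S(\cos\theta)\ge|\operatorname{Im}\theta'|\ge c\,\frac{|u(\theta)-u(\operatorname{Re}\theta')|}{|\theta-\theta_j|+\sqrt\eta}.\tag{3.9}$$

We use (3.9) twice. First, interpolation of $DF_2$ at the $k+1$ points $\cos\theta_l$ gives an $l$ with $|u_2(\theta_l)|\ge ch$. Because $u_2(\theta_j)=0$, the numerator in (3.9) is at least $ch/2$ when $a$ is small enough. Integration and (3.8) yield

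$$h\log(1/\eta)\le C\Delta.\tag{3.10}$$

Second, suppose $\eta\ge2h$ and choose $l$ with $(-1)^lu_1(\theta_l)\le1-\eta/2$. Then $(-1)^lu_1(\operatorname{Re}\theta')\le1-\eta/2$, whereas $(-1)^lu_1(\theta)\ge1-\eta/4$ for $|\theta-\theta_j|\le c\sqrt\eta$. Integrating (3.9) over this range gives $\eta\le C\Delta$.

If $\eta<2h$, then (3.10) gives $\eta\le C\Delta$ as well. Substitution in (3.10) proves the first assertion. For $k=2$ we have $|F(1)-F(-1)|\le2\eta$, which proves the second. □

For $k=2$, Lemma 3.2 shows that $\varphi$ is an affine image of

$$H(z)=\frac{z^2-sz}{D(z)},\qquad s\to0.$$

Put $d=\operatorname{Im}s$ and $q=v_1+v_2-sv_1v_2$. Direct calculation gives

$$H(z)-H(z')=\frac{(z-z')(1-qz')(z-\sigma(z'))}{D(z)D(z')},\qquad \sigma(z)=\frac{s-z}{1-qz}.\tag{3.11}$$

**Lemma 3.4.** *If $k=2$, then $|d|\le(\pi+o(1))L(\Delta)$.*

*Proof.* We may assume $\Delta>0$. Uniformly for $t\in E$,

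$$\operatorname{Im}\sigma(t)=\frac{dD(t)}{|1-qt|^2}=(1+o(1))d.$$

Thus $\int|\operatorname{Im}z|\,d\nu^*\le2|d|$. Since $H(1)-H(-1)=2(q-s)/(D(1)D(-1))$, Lemma 3.3 gives $|q-s|\le C\Delta$. The identity

$$(1-qt)^2(1-\sigma(t)^2)=[(1-q)(1+t)+q-s]\,[(1+q)(1-t)+s-q]$$

then shows that $|1-\sigma(t)^2|\le(1+o(1))(1-t^2+C\Delta)$.

Now $S(t)=\tau(\sigma(t))$ and $\sinh\tau(z)\ge|\operatorname{Im}z|/|1-z^2|^{1/2}$. Hence the left side of (3.8) is at least

$$(1-o(1))\frac{|d|}\pi\int_{-1}^1\frac{dt}{1-t^2+C\Delta}=(1-o(1))\frac{|d|}\pi\log\frac1\Delta.$$

The right side is at most $(1+o(1))(\Delta+2|d|)$, and the claim follows. □

We turn to the stationary iteration. The identity $w-w'=w(1-w')-w'(1-w)$, applied to two values of $\varphi$, gives

$$\frac1{\varrho(\varphi)}\le\frac{|F(t)-F(z_0)|+|F(t')-F(z_0)|}{|F(t)-F(t')|},\qquad t,t'\in E.\tag{3.12}$$

Here $F$ may be replaced by any nonconstant affine image of $\varphi$.

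**Lemma 3.5.** *Let $\varepsilon\le\varepsilon_0$, and allow $C$ to depend on $\varepsilon_0$. Then*

(a) $1/\varrho(\varphi)\le\cosh k\varepsilon+Ch$;

(b) $1/\varrho(\varphi)\le1+Cy(y+h)$;

(c) $1/\varrho(\varphi)\le\cosh2\varepsilon+(2+o(1))y|d|$ *if $k=2$.*

*Proof.* (a) Use (3.12) with the values $\pm1$. By (3.6) for $F_1$, its right side is at most $\cosh k\varepsilon+|F_2(z_0)|$, and $|F_2(z_0)|\le Ch$.

(b) Write $1-\varphi=(F-w)/(F(z_0)-w)$ with $w=w_1+\mathrm iw_2$. Put $r=\max_E|F-w|$ and $m=1+|w_1|$. Since $\pm1\in K$, we have $r^2\ge m^2+w_2^2$. The function $N=r^2-|F-w|^2$ is nonnegative on $E$. We claim that

$$|F'(0)|\le C\big(\sqrt{N(0)}+rh\big).\tag{3.13}$$

This is clear if the bracket is at least $1/10$. Otherwise

$$(F_1(0)-w_1)^2\ge m^2-N(0)-2rh-h^2\ge m^2/4,$$

and $|N''|\le Cm$ on $E$. Taylor's formula at $\pm\sqrt{N(0)}$ and $N\ge0$ give $|N'(0)|\le Cm\sqrt{N(0)}$. This also holds if $N(0)=0$, when $0$ is a minimum. Since $N'(0)=-2(F_1(0)-w_1)F_1'(0)+O(rh)$ and $F_2'(0)=O(h)$, the claim follows.

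Put $\xi=\sqrt{N(0)}/r$. Taylor's formula and (3.13) yield

$$\frac1{\varrho(\varphi)}=\frac{|F(z_0)-w|}r\le1-\frac{\xi^2}2+Cy(\xi+h)+Cy^2.$$

Maximizing over $\xi$ proves (b).

(c) By passing to subsequences, it suffices to treat two cases.

*Case 1: $d=o(y)$.* Let $H_0$ be $H$ with $s$ replaced by $\operatorname{Re}s$. On $E$ it has its minimum at a critical point $t_0=o(1)$ and its maximum at $t_1\in\{-1,1\}$. The involution (3.11) of $H_0$ fixes $t_0$, so $e:=\sigma(t_0)-t_0=(1+o(1))\mathrm id$. Define $Y$ by

$$-Y^2=\frac{H(z_0)-H(t_0)}{H(t_1)-H(t_0)}=\frac{(z_0-t_0)(z_0-t_0-e)D(t_1)}{(t_1-t_0)(t_1-t_0-e)D(z_0)}.$$

Define $Y_0$ in the same way from $H_0$, that is, with $e=0$. Choose signs so that $Y_0=(1+o(1))\,\mathrm i(z_0-t_0)=y+o(1)$ and $Y/Y_0\to1$. Since $|e|=o(|z_0-t_0|)$, expansion of the square root gives

$$Y-Y_0=\tfrac12d+\tfrac12\mathrm it_1yd+o(d).$$

Hence the real parts of $\operatorname{arsinh}Y$ and $\operatorname{arsinh}Y_0$ differ by $d/(2\cosh\varepsilon)+o(d)$. By (3.12),

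$$1/\varrho(\varphi)\le|Y|^2+|1+Y^2|=\cosh(2\operatorname{Re}\operatorname{arsinh}Y).$$

The same expression in $Y_0$ is at most $\cosh2\varepsilon$, by (3.6) applied to $H_0$ rescaled to have range $E$. Therefore

$$\frac1{\varrho(\varphi)}\le\cosh\Big(2\varepsilon+\frac{(1+o(1))|d|}{\cosh\varepsilon}\Big)=\cosh2\varepsilon+(2+o(1))y|d|.$$

*Case 2: $y=O(|d|)$.* Then $y\to0$. The second zero $\zeta=\sigma(z_0)$ of $\varphi$ tends to $0$, and $y':=\operatorname{Im}\zeta=y+d+o(y)$. For real $t$ let

$$A_1=(t-z_0)(1-\bar z_0),\qquad A_2=(t-\zeta)(1-\bar\zeta).$$

Their imaginary parts are $y(1-t)$ and $-y'(1-t)$. Their real parts have the form $(1+o(1))t+o(1)$. Choose $t=o(1)$ with $|y'|\operatorname{Re}A_1+y\operatorname{Re}A_2=0$. Then $A_2=-(y'/y)A_1$ if $y'\ge0$, and $A_2=-(|y'|/y)\bar A_1$ otherwise. In both cases

$$|A_1A_2|+\operatorname{Re}(A_1A_2)=2y\max\{y',0\}(1-t)^2.$$

Let $w$ and $w'$ be the values of $(z-z_0)(z-\zeta)/D(z)$ at $t$ and $1$. Then $w\to0$, $w'\to1$ and $w\bar w'=A_1A_2/(D(t)D(1))$. By (3.12),

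$$\frac1{\varrho(\varphi)^2}-1\le\frac{2\big(|ww'|+\operatorname{Re}(w\bar w')\big)}{|w-w'|^2}\le(4+o(1))\,y(y+|d|).$$

Since $\cosh2\varepsilon=1+2y^2$ and $y=O(|d|)$, this proves (c). □

For the matching constructions, let $0<d\le1$ now be a free parameter, and put

$$Q_d=\{z:|\operatorname{Re}z|\le1,\ 0\le\operatorname{Im}z\le d\},\qquad \Gamma(d)=\log(2\operatorname{cap}Q_d).$$

The classical Schwarz–Christoffel formulas for the sides of a rectangle are

$$\frac d{4\operatorname{cap}Q_d}=\int_0^\psi\sqrt{\sin^2\psi-\sin^2\theta}\,d\theta,\qquad \frac2{4\operatorname{cap}Q_d}=\int_\psi^{\pi/2}\sqrt{\sin^2\theta-\sin^2\psi}\,d\theta,$$

for some $\psi\in(0,\pi/2)$. As $\psi\to0$, the integrals are $(\pi/4+o(1))\psi^2$ and $1-\frac12\psi^2\log(1/\psi)+O(\psi^2)$. Thus

$$\Gamma(d)=(1+o(1))\frac d{2\pi}\log\frac1d\qquad(d\to0).\tag{3.14}$$

Formula (3.4) with $F(z)=z$ and $K=Q_d$ gives $\int\tau\,d\nu_{Q_d}=\Gamma(d)$ on letting $z\to\infty$. Together with (3.2), it then gives

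$$g_{Q_d}(-\mathrm iY)\ge u-\Gamma(d)\tanh u\qquad(Y\ge\sinh u>0).\tag{3.15}$$

Here we used that the left side increases with $Y$, as does the distance from $-\mathrm iY$ to each point of $Q_d$.

**Lemma 3.6.** *Let $\varepsilon>0$ and $0<d\le1$.*

(a) *If $k=2m$ and $Y=\sinh m\varepsilon$, there is a symbol with*

$$\gamma\ge k\varepsilon-2\Gamma(d)\tanh m\varepsilon,\qquad \frac1\varrho\ge1+\frac{2Y(Y+d)}{1+d^2}=\cosh k\varepsilon+\frac{2dY(1-dY)}{1+d^2}.$$

(b) *If $k\ge3$ is odd, $Y=\sinh k\varepsilon$, $d'=d/k^2$ and $d\le\beta\le(1-d'^2)/(2d')$, there is a symbol with*

$$\gamma\ge k\varepsilon-\Gamma(d)\tanh k\varepsilon,\qquad \frac1\varrho\ge\frac{\beta+d'+Y}{\sqrt{1+\beta^2}}.$$

*Proof.* We take $\varphi=(P-P(z_0))/(w-P(z_0))$ for a polynomial $P$ of degree $k$ and a point $w$. Then

$$\gamma=g_{P(E)}(P(z_0)),\qquad 1/\varrho=|P(z_0)-w|\big/\max_E|P-w|.$$

Write $z=\sin\vartheta$, so that $z_0$ corresponds to $\vartheta=-\mathrm i\varepsilon$.

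(a) Let $U=\sin m\vartheta$. Let $\chi=1$ for odd $m$ and $\chi=\cos\vartheta$ for even $m$. Then $P=U^2-\mathrm idU\chi$ is a polynomial in $z$ of degree $k$, and $P(z_0)\le-Y(Y+d)$. With $w=(1+d^2)/2$ we have $|P-w|^2\le w^2+U^4-U^2\le w^2$ on $E$. This proves the bound for $\varrho$.

Let $\Pi(z)=z^2-\mathrm idz$. Since $Q_d$ is invariant under $z\mapsto\mathrm id-z$, we have $g_{\Pi(Q_d)}\circ\Pi=2g_{Q_d}$. Moreover $P(E)\subset\Pi(Q_d)$. Indeed, the equation $\Pi(\xi+\mathrm i\eta+\mathrm id/2)=P$ means

$$\xi^2-\eta^2+d^2/4=U^2,\qquad 2\xi\eta=-dU\chi.$$

If $|\eta|>d/2$, the first equation gives $|\xi|>|U|$, contrary to the second. So $|\eta|\le d/2$ and $|\xi|\le1$. Finally, $P(z_0)=\Pi(-\mathrm iY')$ for some $Y'\ge Y$, and (3.15) gives the bound for $\gamma$.

(b) Let $U=\sin k\vartheta$ and $P=U+\mathrm idz^2$. Then $P(E)\subset Q_d$ and $P(z_0)=-\mathrm i(Y+dy^2)$, so (3.15) bounds $\gamma$. Take $w=\mathrm i(\beta+d')$. On $E$ we have $d'U^2\le dz^2\le\beta$, whence

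$$|P-w|^2\le U^2+(\beta+d'(1-U^2))^2\le1+\beta^2.$$

The last inequality holds at $U^2=0$ and $U^2=1$, and between them by convexity. □

**Theorem 3.1.** *Let $k\ge2$. Every $k$-step splitting has $\gamma\le k\varepsilon$, with equality exactly for the nonzero multiples of $\mathcal T_k(z)-\mathcal T_k(z_0)$. Moreover, $\varrho_k(\varepsilon,0)=1/\cosh k\varepsilon$.*

*Proof.* The inequality is (3.7), and Lemma 3.2 shows that equality forces the stated form. These symbols have $\gamma=\tau(\mathcal T_k(z_0))=k\varepsilon$, and (3.12) gives $1/\varrho\le\cosh k\varepsilon$. The constructions of Lemma 3.6 with $d=0$, and with $\beta=1/Y$ for odd $k$, attain this value. □

**Theorem 3.2.** *Let $k\ge2$ and $0<\delta\le1/2$.*

(a) *For $0<\varepsilon\le1$, with constants depending only on $k$,*

$$1/\varrho_k(\varepsilon,\delta)-1\asymp\varepsilon(\varepsilon+L(\delta)).$$

(b) *For every $\varepsilon>0$, with constants depending only on $k$ and $\varepsilon$,*

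$$1/\varrho_k(\varepsilon,\delta)-\cosh k\varepsilon\asymp L(\delta).$$

*In particular, no $k$-step splitting both minimizes $\varrho$ and maximizes $\gamma$.*

*Proof.* An admissible symbol has $\Delta\le k\delta\varepsilon\coth\varepsilon$. Along any sequence with $\delta\to0$, Lemma 3.3 gives $h=O(L(\delta))$. Lemma 3.5(b) and (a) then give the two upper bounds. As the sequence is arbitrary, they hold uniformly for $\delta$ below some $\delta_0>0$. For larger $\delta$ they follow from $1/\varrho\le e^\gamma\le e^{k\varepsilon}$, where the first inequality comes from $M_j\le\varrho^j$.

For the lower bounds, monotonicity allows us to assume that $\delta$ is small. Take $d=L(\delta)$. Then $\Gamma(d)\le\delta$ by (3.14), so the symbols of Lemma 3.6 are admissible. For even $k$, both bounds follow at once.

For odd $k$, the choice $\beta=(1-d'^2)/(2d')$ gives $1/\varrho\ge1+2d'Y/(1+d'^2)$. Together with $1/\varrho_k(\varepsilon,\delta)\ge\cosh k\varepsilon$, this proves (a). For fixed $\varepsilon$ and small $d$, the choice $\beta=1/(Y+d')$ is allowed. It gives $1/\varrho\ge\sqrt{1+(Y+d')^2}\ge\cosh k\varepsilon+d'\tanh k\varepsilon$, which proves (b). □

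**Theorem 3.3.** *For every $\varepsilon_0>0$, formula (1.3) holds as $\delta\to0$, uniformly for $0<\varepsilon\le\varepsilon_0$.*

*Proof.* For admissible symbols, Lemma 3.4 gives $|d|\le(2\pi+o(1))\,\varepsilon\coth\varepsilon\,L(\delta)$. Lemma 3.5(c) then gives the upper bound in (1.3).

Conversely, choose $d$ with $\Gamma(d)=\delta\varepsilon\coth\varepsilon$. By (3.14), $d=(2\pi+o(1))\,\varepsilon\coth\varepsilon\,L(\delta)$. The symbol of Lemma 3.6(a) is admissible and has $1/\varrho\ge\cosh2\varepsilon+(2+o(1))yd$. □

## 4. Examples

### 4.1. An indefinite real part

**Example 4.1.** Let the interval be $[-M,M]$ with $M\ge1$, so that $y=1/M$. By Theorem 3.2(a), for fixed $k\ge2$ and $0<\delta\le1/2$, the least number of sweeps per digit is of order

$$\min\{M^2,\ M\delta^{-1}\log(1/\delta)\}.$$

Every optimal preconditioner needs at least order $M^2$ sweeps per digit when used as an iteration, although order $M$ is attainable.

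For $k=2$, the method of Lemma 3.6(a) is

$$x^{(j+1)}=x^{(j)}+\frac{2\,T^{-1}\big(W-\mathrm i(1+dM)T\big)T^{-1}}{M^2(1+d^2)+2(1+dM)}\,(b-Ax^{(j)}),\qquad \frac1\varrho=1+\frac{2(1+dM)}{M^2(1+d^2)}.$$

Take $M=10^4$ and $d=10^{-2}$. The rectangle $Q_d$ lies in an ellipse with semiaxes $1.015$ and $0.03$, so $\Gamma(d)<0.045$. Thus giving up less than $4.5\%$ of the GMRES rate makes the stationary rate more than 100 times larger.

### 4.2. The DDSS preconditioner

Put $\lambda=\mu+\omega$ and $f=\alpha+1/\alpha\ge2$. The preconditioner in [11, Section 2] has the symbol

$$\varphi_{\alpha,\omega}(\mu)=\frac{2(1-\mathrm i\omega)(\mu+\mathrm i)(\lambda-\mathrm i)}{\lambda^2+f\lambda+1}.$$

**Theorem 4.1.** *Let $0\le\mu_-<\mu_+$, $\alpha>0$ and $\omega\ge0$.*

(a) *If $\mu_-\mu_+\ge1$, the GMRES rate is maximal exactly at $(\alpha,\omega)=(1,0)$. With $\mu_*=\max\{1,\mu_-\}$, the maximum satisfies*

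$$\coth^2\frac\gamma2=\frac{(1+\mu_+^2)(1+\mu_*)^2}{(1+\mu_+)^2(1+\mu_*^2)}.$$

(b) *For a fixed interval with $\mu_-\mu_+=1$, as $\omega\to0$,*

$$\gamma(\varphi_{1,\omega})=2\varepsilon-\Big(\frac{\sinh\varepsilon\tanh\varepsilon}\pi+o(1)\Big)\,\omega\log\frac1\omega.$$

(c) *If $\mu_-\le1<\mu_+$, then all parameters satisfy $1-\varrho\le4\mu_+^{-1}\coth^2(\gamma/2)$.*

*Proof.* Replace the roots $\zeta$ of a residual polynomial by their moduli and use $|1-w/\zeta|\ge\big|1-|w|/|\zeta|\big|$. This shows that $\gamma$ is at most the Chebyshev rate of the interval of values of $|\varphi|$, that is,

$$\max|\varphi|/\min|\varphi|\le\coth^2(\gamma/2).\tag{4.1}$$

Equality holds when $\varphi$ is positive.

(a) For $\mu>1$,

$$\frac{d}{d\mu}\log|\varphi_{\alpha,\omega}|=\frac\mu{1+\mu^2}+\Big(\frac\lambda{1+\lambda^2}-\frac2{1+\lambda}\Big)+\frac{(f-2)(\lambda-1)}{(1+\lambda)(\lambda^2+f\lambda+1)}.$$

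The bracket is strictly increasing in $\lambda$, because $(\lambda^2-1)/(1+\lambda^2)^2<2/(1+\lambda)^2$. Hence $|\varphi(\mu_+)/\varphi(\mu_*)|$ is smallest exactly at $(1,0)$. The symbol $\varphi_{1,0}=2(1+\mu^2)/(1+\mu)^2$ is positive and takes its extreme values at $\mu_*$ and $\mu_+$. Now apply (4.1).

(b) Here $z=y(\mu-1)/(\mu+1)$. The symbol has a double pole at $1/v$ with $v=O(\omega)$, and its second zero is $\zeta=\mathrm iy(1+\omega)+O(\omega^2)$. By (3.11), $s=z_0+\zeta-qz_0\zeta$, so $d=y\omega+O(\omega^2)$.

In the variable $Z=(z-v)/(1-vz)$, which preserves $E$, the symbol is a quadratic polynomial. Its zeros have real parts $O(\omega)$, and their sum $s'$ has imaginary part $y\omega+O(\omega^2)$. Thus $\gamma=2g_{E\cup(E+s')}(Z(z_0))$. After a real translation by $O(\omega)$ and a dilation by $1+O(\omega)$, the two segments lie in $Q_{d'}$ with $d'=y\omega+O(\omega^2)$, and $Z(z_0)$ becomes a purely imaginary point $-\mathrm i(y+O(\omega))$. By (3.14) and (3.15),

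$$\Delta\le(1+o(1))\frac{y\omega}\pi\log\frac1\omega.$$

In particular $\Delta\to0$ and $\log(1/\Delta)\ge(1-o(1))\log(1/\omega)$. Lemma 3.4 gives the reverse inequality.

(c) We have $(1+\omega^2)(1+\mu^2)\ge\lambda^2$ and, for $\lambda\ge1$,

$$\frac1{\lambda+f+1}\le\frac{\sqrt{1+\lambda^2}}{\lambda^2+f\lambda+1}\le\frac{\sqrt2}{\lambda+f}.$$

With $\xi=(f+1)/(\mu_++f+1)$, these give $|\varphi(\mu_+)|\ge2-2\xi$ and $|\varphi(\mu_+)/\varphi(1)|\ge\mu_+\xi/2$. Since $\varrho\ge|\varphi(\mu_+)|-1$, we have $1-\varrho\le2\xi$, and (4.1) completes the proof. □

On the intervals of part (c), DDSS parameters that keep the GMRES rate bounded below force at least order $\mu_+$ stationary sweeps per digit. These are worst-case statements. They do not predict the counts for the particular matrices and right-hand sides of [11].

## 5. Conclusions

No choice of coefficients or lagged terms makes a $k$-step splitting, $k\ge2$, optimal both as an iteration and as a GMRES preconditioner. For each fixed $k$, the exchange between the two rates has exact order $\delta/\log(1/\delta)$, and for double-step methods its leading constant is given by (1.3). For strongly indefinite $W$, insisting on an optimal preconditioner squares the order of the stationary iteration count. The leading constants for $k\ge3$ and the exact trade-off curve for $\delta$ away from zero remain open.
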